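# A Short Proof of the Angular Heterogeneity Bounds for Distributed Linear Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear system is split among $m$ machines, the speed of projection-based solvers is governed by the condition number of a sum $S$ of $m$ orthogonal projectors. Velasevic, Parasnis, Brinton, and Azizan bounded this condition number in terms of the smallest angle between the machines' row spaces, once using the number of equations and once using the number of machines. We obtain both theorems, with their original hypotheses and constants, from a single inner product: the eigenvalue equation of $S$ is paired with the longest projection of the eigenvector. The proof uses no bases, factorizations, Gram matrices, or eigenvalue inclusion theorems. It also shows that the second bound implies the first. We give short proofs of the accompanying lower bounds as well, and we show that the second bound is attained for every admissible angle and every $m$.

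**Key words.** distributed algorithms, sums of orthogonal projectors, principal angles, condition numbers

**MSC codes.** 65F10, 15A42, 68W15

## 1. Introduction

Large linear systems are often stored across several machines, each holding some of the equations. Iterative solvers for this setting include gradient-based methods, such as the heavy-ball method [11], and projection-based methods, such as block Cimmino and Accelerated Projection-Based Consensus (APC) [1]. The rates of the first family depend on the coefficient matrix alone. Those of the second depend on the sum $S$ of the projectors onto the local row spaces.

Velasevic, Parasnis, Brinton, and Azizan [12] compared the two families using the smallest angle $\theta_{\mathrm H}$ between two local row spaces. Their main results, Theorems 4.2 and 4.3 of [12], bound the condition number of $S$ from above. They prove the first with a QR factorization and a determinant identity. They prove the second separately, by expanding $\|Sx\|^2$ and estimating all the cross terms.

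Estimates of this kind also occur elsewhere. For two subspaces, the spectrum of $S$ is known exactly in terms of principal angles; see [10, Theorem 2.18]. For more subspaces, Kassabov [9] and Feshchenko [5, 6] give criteria based on the pairwise angles. In block-sparse recovery, the largest pairwise cosine appears as block coherence [2], and the standard estimate applies the block Gershgorin theorem [4] to a Gram matrix. Iverson and Miller [8, Section 1] give a recent account. This Gram matrix argument is the shortest earlier route to [12, Theorem 4.3] that we know.

The eigenvalue estimate below is therefore not new, and our contribution is its proof. We borrow one idea, Gershgorin's device [7] of looking at a largest component. Applied directly to the projections of an eigenvector, it makes the other steps of the earlier proofs unnecessary.

### 1.1. Summary of Contributions

1. ***One Proof for Both Upper Bounds.*** We locate the nonzero eigenvalues of $S$ with one displayed inequality (Proposition 4.1). Theorems 4.2 and 4.3 of [12] follow at once.
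2. ***Lower Bounds.*** We give short proofs of the lower bounds on condition numbers in [12], and we sharpen the one for $S$.
3. ***Illustrative Examples.*** We show that the bound in terms of $m$ is exact in the worst case, and we measure how much it gains over the other bound.

*Notation:* We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $e_k$ for the $k$-th standard basis vector. For a matrix $M$, $\mathcal R(M)$ is its row space and $M^\dagger$ is its pseudo-inverse. For $M\neq0$, $\kappa_+(M)$ is the ratio of its largest singular value to its smallest nonzero one. We write $\kappa(M)$ for this ratio when $M$ has full rank.

## 2. Problem Formulation

### 2.1. The Setup

Let $A\in\mathbb R^{N\times n}$ have no zero row. The system $Ax=b$ is divided among $m\ge2$ machines, and machine $i$ holds a block $A_i$ of $p_i\ge1$ rows, with $p_1+\dots+p_m=N$. We assume nothing about the rank or shape of $A$ unless we say so.

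Let $\Pi_i=A_i^\dagger A_i$ be the orthogonal projector onto $\mathcal R(A_i)$, and put

$$S=\Pi_1+\dots+\Pi_m .$$

This matrix is symmetric, and it is nonzero because its trace is positive.

### 2.2. Optimal Convergence Rates

For $A$ of full row rank, the optimal rates of APC and of block Cimmino are [1, 12]

$$\rho_{\mathrm{APC}}=\frac{\sqrt{\kappa_+(S)}-1}{\sqrt{\kappa_+(S)}+1},\qquad \rho_{\mathrm{BC}}=\frac{\kappa_+(S)-1}{\kappa_+(S)+1}. \tag{2.1}$$

The heavy-ball rate is the first expression with $A^\top A$ in place of $S$. These formulas motivate the bounds below but play no part in their proofs.

## 3. Geometric Notions of Data Heterogeneity

**Definition 3.1 (Cross-Machine Angular Heterogeneity [12]).** The angle $\theta_{\mathrm H}\in[0,\pi/2]$ is given by

$$\cos\theta_{\mathrm H}=\max\bigl\{|u^\top v| : u\in\mathcal R(A_i),\ v\in\mathcal R(A_j),\ \|u\|=\|v\|=1,\ i\ne j\bigr\}.$$

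Throughout, $c:=\cos\theta_{\mathrm H}$. By scaling, the definition says that

$$|u^\top v|\le c\,\|u\|\,\|v\|\qquad\text{for } u\in\mathcal R(A_i),\ v\in\mathcal R(A_j),\ i\neq j. \tag{3.1}$$

## 4. Main Results

We first locate the spectrum of $S$ and deduce the two upper bounds. We then turn to the lower bounds.

**Proposition 4.1 (Eigenvalue Location).** *Every nonzero eigenvalue $\lambda$ of $S$ satisfies $|\lambda-1|\le(m-1)c$.*

*Proof.* Let $x$ be an eigenvector for $\lambda$, and put $x_j=\Pi_jx$. Then

$$x_1+\dots+x_m=\lambda x\ne0 .$$

Number the machines so that $x_1$ is the longest of the $x_j$; in particular, $x_1\neq0$. Take the inner product of this equation with $x_1$. Since $x_1$ is an orthogonal projection of $x$, we have $x_1^\top x=\|x_1\|^2$. Hence, by (3.1),

$$|\lambda-1|\,\|x_1\|^2=\bigl|x_1^\top x_2+\dots+x_1^\top x_m\bigr|\le(m-1)\,c\,\|x_1\|^2 .$$

Divide by $\|x_1\|^2$. ∎

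The singular values of the symmetric matrix $S$ are the absolute values of its eigenvalues. Therefore

$$\kappa_+(S)\le\frac{1+r}{1-r}\qquad\text{whenever}\quad (m-1)c\le r<1. \tag{4.1}$$

Taking $c=r=0$ shows that mutually orthogonal row spaces give $\kappa_+(S)=1$, which is the total orthogonality result [12, Proposition 4.1]. The two main theorems correspond to two other choices of $r$.

**Theorem 4.2 ([12, Theorem 4.2]).** *Suppose that some machine holds $p$ equations and that*

$$D:=(N-p)c+\sqrt{(N-p)^2c^2+4(N-p)pc}<2 .$$

*Then*

$$\kappa_+(S)\le\frac{2+D}{2-D}.$$

*Proof.* The other $m-1$ machines share $N-p$ equations, so $m-1\le N-p$. Thus $(m-1)c\le(N-p)c\le D/2<1$, and (4.1) applies with $r=D/2$. ∎

**Theorem 4.3 ([12, Theorem 4.3]).** *If $\theta_{\mathrm H}>\cos^{-1}\bigl(\frac1{m-1}\bigr)$, then*

$$\kappa_+(S)\le\frac{1+(m-1)\cos\theta_{\mathrm H}}{1-(m-1)\cos\theta_{\mathrm H}}.$$

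*Proof.* The hypothesis says that $(m-1)c<1$, so (4.1) applies with $r=(m-1)c$. ∎

This completes the proof of the main results of [12]. They are presented there as complementary, but Theorem 4.3 contains Theorem 4.2. Indeed, $(m-1)c\le D/2$, with strict inequality when $c>0$. So Theorem 4.3 applies whenever Theorem 4.2 does, and its bound is strictly smaller unless $c=0$.

Next we consider the condition number relevant to gradient-based methods. The proof below is the standard comparison of the least singular value with the distance between columns. It uses the same test directions as [12] but avoids normalizing them.

**Theorem 4.4 ([12, Theorems 4.4 and 4.5]).** *Let $M$ have linearly independent columns $w_1,\dots,w_n$, with $n\ge2$. Let $\gamma_\ell\in(0,\pi/2]$ be the smallest angle between the line through $w_\ell$ and the line through another column. Then*

$$\kappa(M)\ge\frac{\max_k\|w_k\|}{\min_\ell\|w_\ell\|\sin\gamma_\ell}.$$

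*Proof.* For every $k$, we have $\sigma_{\max}(M)\ge\|Me_k\|=\|w_k\|$. For $k\ne\ell$ and $t\in\mathbb R$, the vector $e_\ell-te_k$ has length at least $1$, so $\sigma_{\min}(M)\le\|w_\ell-tw_k\|$. The minimum of the right-hand side over $t$ and $k\ne \ell$ is $\|w_\ell\|\sin\gamma_\ell$. ∎

The choice $M=A$ gives the column version in [12]. For the row version, take $M$ to be the transpose of an invertible $n\times n$ submatrix of $A$; transposition preserves singular values.

Finally, [12, Proposition 4.6] states that $\kappa(S)\ge1/\sin^2\theta_{\mathrm H}$ when $A$ is square and invertible. The following statement is stronger.

**Proposition 4.5.** *If $A$ has full row rank, then $c<1$ and*

$$\kappa_+(S)\ge\frac{1+c}{1-c}=\frac{(1+c)^2}{\sin^2\theta_{\mathrm H}}.$$

*Proof.* The space $W=\mathcal R(A)$ is the direct sum of the spaces $\mathcal R(A_k)$, so $c<1$. Since $z^\top Sz=\sum_k\|\Pi_kz\|^2$, the matrix $S$ is positive semidefinite with kernel $W^\perp$ and range $W$.

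Choose $i\ne j$ and unit vectors $u\in\mathcal R(A_i)$ and $v\in\mathcal R(A_j)$ with $u^\top v=c$. Put $y=u\pm v$ and $z=S^\dagger y$, so that $\sum_k\Pi_kz=u\pm v$. Because the sum is direct, $\Pi_iz=u$ and $\Pi_jz=\pm v$. Hence

$$y^\top S^\dagger y=u^\top\Pi_iz\pm v^\top\Pi_jz=2,\qquad \|y\|^2=2(1\pm c).$$

The Rayleigh quotient of $S^\dagger$ on $W$ thus takes both values $1/(1\pm c)$. It follows that $\kappa_+(S)=\kappa_+(S^\dagger)\ge(1+c)/(1-c)$. ∎

For $A$ of full row rank with $(m-1)c<1$, substituting Theorem 4.3 and Proposition 4.5 into (2.1) gives

$$c\le\rho_{\mathrm{BC}}\le(m-1)c,\qquad \frac{c}{1+\sqrt{1-c^2}}\le\rho_{\mathrm{APC}}\le\frac{(m-1)c}{1+\sqrt{1-(m-1)^2c^2}} .$$

For $m=2$ the two sides coincide, in agreement with the known two-subspace spectrum [10].

### 4.1. Comparison with Earlier Proofs

Table 1 lists the steps that each argument takes from the definition of $\theta_{\mathrm H}$ to an interval containing the nonzero eigenvalues.

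**Table 1.** *Steps in the proofs of the upper bounds.*

| Argument | Steps |
|---|---|
| [12], Theorem 4.2 | Choose orthonormal bases and write $S=VV^\top$. Take a QR factorization of $V$. Apply the matrix determinant lemma. Bound two auxiliary matrices by Gershgorin's theorem. Solve a quadratic inequality. |
| [12], Theorem 4.3 | Choose orthonormal bases. Compute $x^\top Sx$. Expand $\lVert Sx\rVert^2$. Bound each cross term by the angle and then by AM–GM. Sum over all pairs and compare the two expressions. |
| Gram matrix argument (see [8]) | Choose orthonormal bases and write $S=VV^\top$. Transfer the nonzero spectrum to $V^\top V$. Bound the norms of its off-diagonal blocks by $c$. Apply the block Gershgorin theorem. |
| Proposition 4.1 | Pair the eigenvalue equation with the longest projection. |

The second argument works with the square of $S$, as do the spectral gap estimates for sums of projectors in [3]. Its bases can be dispensed with, but the expansion and the symmetrization over pairs remain. Our proof is linear in $S$ and involves only the $m-1$ pairs that contain one machine.

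The third argument is the closest to ours. So is the proof of [6, Theorem 2.1], where Feshchenko estimates the corresponding block operator in a weighted maximum norm on the product of the subspaces. Both first pass to an auxiliary operator on a different space and then control a largest block there. Our proof is what remains once one notices that the vectors $\Pi_jx$ already satisfy the required equation in $\mathbb R^n$. No inclusion theorem is cited in its place: the only facts used are $x_1^\top x=\|x_1\|^2$, the triangle inequality for real numbers, and the definition of the angle.

## 5. Illustrative Examples

**Example 1 (Equality in Theorem 4.3).** The equality case given in [12] has $c=0$. A Gram matrix construction gives one for every $m\ge2$ and every $0\le c<1/(m-1)$.

Let $J$ be the $m\times m$ all-ones matrix, and put $G_\pm=I\pm c(J-I)$. The eigenvalues of $G_\pm$ are $1\pm(m-1)c$ and $1\mp c$, all of which are positive. Let $u_i$ and $v_i$ be the $i$-th columns of $G_+^{1/2}$ and $G_-^{1/2}$, and assign to machine $i$ the block

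$$A_i=\begin{bmatrix}u_i^\top&0\\0&v_i^\top\end{bmatrix}\in\mathbb R^{2\times2m}.$$

Then $A_iA_i^\top=I$, and $A_iA_j^\top=\operatorname{diag}(c,-c)$ for $i\neq j$. Thus $\cos\theta_{\mathrm H}=c$, and

$$S=\sum_iA_i^\top A_i=\operatorname{diag}(G_+,G_-).$$

The extreme eigenvalues of $S$ are $1\pm(m-1)c$, so Theorem 4.3 holds with equality. Here $A$ is square and invertible. Since $\kappa(S)\to\infty$ as $c\uparrow1/(m-1)$, the threshold in the theorem cannot be relaxed either.

**Example 2 (Blocks of Equal Size).** The number $D/2$ is the largest root of $r^2-ar-ap$, where $a=(N-p)c$. The hypothesis of Theorem 4.2 is therefore equivalent to $(N-p)(p+1)c<1$. If every machine holds $p$ equations, this reads

$$c<\frac{1}{(m-1)\,p\,(p+1)} .$$

Theorem 4.3 thus covers a range of $c$ that is larger by the factor $p(p+1)$.

## 6. Conclusion and Future Directions

Both upper bounds of [12] on the condition number of $S$ follow from pairing an eigenvalue equation with the longest projection of its eigenvector. The bound in terms of the number of machines implies the bound in terms of the number of equations, and it is the best possible bound in terms of $m$ and $\theta_{\mathrm H}$ alone. Sharper estimates must use more information, such as the individual pairwise angles, as in [6, 9], or a probabilistic model of the data.
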